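# Connectivity and nondegeneracy of maximum cut semidefinite programs with generic edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh's reduced augmented system for interior-point methods stays well conditioned when the semidefinite program (SDP) is strictly complementary and nondegenerate. These properties are generic for dense data, but a sparsity pattern can destroy nondegeneracy. We ask for which graphs the maximum cut SDP has them for almost every choice of edge weights. We prove that connectivity at least $5\sqrt{2n}$ suffices for a graph on $n$ vertices. For every $n\ge7$ we construct a $\lfloor\sqrt{2n}-5/2\rfloor$-connected graph whose SDP is dual degenerate on an open set of positive weights. For common neighbours the threshold is exact: having $k\ge1$ common neighbours for every nonadjacent pair is a sufficient condition if and only if $n<(k+1)(k+4)/2$. On any graph, for almost all weights, an entry $X_{ij}$ is the same in all optimal solutions once $i$ and $j$ are joined by $p(p+1)/2-1$ internally disjoint paths, where $p$ is the largest optimal rank. The quadratic order in $p$ is necessary.

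**Key words:** semidefinite programming, maximum cut, nondegeneracy, augmented systems, graph connectivity, orthogonal representations

**AMS Subject classification:** 90C22, 05C40, 90C51.

## 1 Introduction

Let $G$ be a simple graph with vertex set $[n]=\{1,\dots,n\}$ and edge set $E$. Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with trace inner product $A\bullet B$, and put $\bar p=p(p+1)/2$. Given weights $w\in\mathbb R^E$, let $C\in\mathcal S^n$ have the entries $w_{ij}$ on the edges and zeros elsewhere. The semidefinite relaxation of the maximum cut problem [10] and its dual are

$$\min\{C\bullet X:\ \operatorname{diag}(X)=\mathbf 1,\ X\succeq0\},\tag{1}$$

$$\max\{\mathbf 1^Ty:\ \operatorname{Diag}(y)+Z=C,\ Z\succeq0\}.\tag{2}$$

Both are strictly feasible, and a feasible pair is optimal exactly when $ZX=0$. This equation gives $y_i=(CX)_{ii}$, so the optimal $Z$ is unique. We denote its nullity by $p$.

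The problem is *strictly complementary* if some optimal $X$ has rank $p$. Primal nondegeneracy in the sense of [2] always holds, because no nonzero diagonal matrix annihilates $X$. Dual nondegeneracy means that $Y=0$ is the only solution of

$$Y\in\mathcal S^n,\qquad ZY=0,\qquad \operatorname{diag}(Y)=0.\tag{3}$$

We call a solution of (3) a *flex*. Two optimal solutions of (1) differ by a flex. Under strict complementarity, every flex is a multiple of such a difference.

Toh [17] computes interior-point directions from a reduced augmented matrix $\mathcal K$, which for (1) has order $n+\bar p$. His Theorem 2.4 states that its condition number stays bounded as the barrier parameter $\mu$ tends to zero, provided the problem is strictly complementary and primal and dual nondegenerate. He finds that the maximum cut instance `mcp250-1` is dual degenerate, and traces this to twenty vertices that are decoupled from the rest. Removing them restores the bound, and he reports the same for other `mcp` instances.

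This degeneracy comes from the graph, and perturbing the weights does not remove it. How well connected must a graph be to exclude degeneracy of this kind? Call $G$ *generically nondegenerate* if (1)–(2) is strictly complementary and dual nondegenerate for Lebesgue almost every $w\in\mathbb R^E$.

Existing genericity theorems do not settle the question. Alizadeh, Haeberly and Overton [2] and Pataki and Tunçel [15] perturb all the data. Bolte, Daniilidis and Lewis [7] and Drusvyatskiy and Lewis [9] perturb only the objective. For a noncomplete graph, however, their results apply to the projection of the feasible set onto the edges, and give no uniqueness for the other entries of $X$. Strict complementarity and optimal ranks for (1) are studied in [8] and [4].

The closest graph-theoretic work is that of Lovász, Saks and Schrijver [12]. They show that a $k$-connected graph supports *some* positive semidefinite matrix of nullity $k$ whose Gram vectors are in general position. Alfakih [1] uses this to construct universally rigid frameworks, and Laurent and Varvitsiotis [11] relate unique completions to nondegeneracy and the strong Arnold property. In our problem the optimization selects both the matrix and its nullity, and general position can fail on open sets of weights. For the same reason, connectivity criteria for the rigidity of generic point configurations [13, 18] do not apply.

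In this paper we show that the connectivity needed to guarantee generic nondegeneracy has order $\sqrt n$. Table 1 collects the results. The last row shows that connectivity must be used globally: two vertices can be joined by $n/3$ disjoint paths and still have an undetermined entry.

| Quantity | Bound for almost all $w$, if a flex has $Y_{ij}\ne0$ | Attained on an open set of positive weights |
|---|---|---|
| Connectivity $k$ of $G$ | $k<5\sqrt{2n}$ and $k<5(p-1)$ | $k=\lfloor\sqrt{2n}-5/2\rfloor=p-2$ |
| Least number $k$ of common neighbours of a nonadjacent pair | $(k+1)(k+4)\le2n$ and $k\le p-2$ | equality in both |
| Number $s$ of internally disjoint $i$–$j$ paths | $s\le\bar p-2$ | $s=p^2/4-1=n/3$ |

Table 1: *Necessary conditions for dual degeneracy, and the examples of Section 5.*

Section 2 derives the properties of optimal solutions that we need. Section 3 treats common neighbours and disjoint paths. Section 4 proves the connectivity theorem and applies it to $\mathcal K$. Section 5 gives the examples, and Section 6 lists open questions.

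We use the following notation. The set $N[j]$ consists of $j$ and its neighbours. For $L\subseteq[n]$, $\partial L$ is the set of vertices outside $L$ with a neighbour in $L$, and $\mathbb R^L$ is the space of vectors supported on $L$. A graph is $k$-connected if it has more than $k$ vertices and stays connected when fewer than $k$ are deleted. The space $\mathcal S_G\subseteq\mathcal S^n$ consists of the matrices that vanish at all pairs of distinct nonadjacent vertices. Its dimension is $\ell=n+|E|$, and $\pi$ is the orthogonal projection onto it. We write $\operatorname{off}(Z)\in\mathbb R^E$ for the edge entries of $Z$, and $Z[A,B]$ for a submatrix.

## 2 Optimal solutions for generic weights

Let $\mathcal Z_p$ be the set of positive semidefinite matrices in $\mathcal S_G$ with nullity $p$. We attach two families of vectors to $Z\in\mathcal Z_p$.

First, let the columns of $V\in\mathbb R^{n\times p}$ be a basis of $\ker Z$, and let $v_i^T$ be the rows of $V$. Put

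$$\Lambda_j=\operatorname{span}\{v_i:i\in N[j]\},\qquad \rho_j=\dim\Lambda_j,$$

$$\mathcal N=\{\pi(VRV^T):R\in\mathcal S^p\},\qquad \mathcal T=\{H\in\mathcal S_G:V^THV=0\}.$$

The spaces $\mathcal N$ and $\mathcal T$ are orthogonal complements in $\mathcal S_G$. Since a linear map and its adjoint have the same rank,

$$h:=\dim\mathcal N=\dim\operatorname{span}\{v_ju^T+uv_j^T:\ j\in[n],\ u\in\Lambda_j\}.\tag{4}$$

Second, write $Z_{ij}=z_i^Tz_j$ with vectors $z_i$ that span $\mathbb R^{n-p}$. The null vectors of $Z$ are the linear relations among the $z_i$. Let $\langle L\rangle=\operatorname{span}\{z_i:i\in L\}$ and

$$D_j=\langle[n]\setminus N[j]\rangle^\perp .$$

The null vectors that vanish on $N[j]$ form a space of dimension $p-\rho_j$. Hence

$$\dim D_j=|N[j]|-\rho_j.\tag{5}$$

For a sequence $\mathbf L=(L_0,\dots,L_a)$ of subsets of $[n]$, with $a\le n$, define nested subspaces as follows. Start with $U_{-1}=\mathbb R^{n-p}$, and let $U_b$ be the orthogonal projection of $\langle L_b\rangle$ onto $U_{b-1}$. Put $U(\mathbf L)=U_a$.

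The *type* of $Z$ is the set of pairs $(j,\mathbf L)$ with $z_j\in U(\mathbf L)$. It does not depend on the choice of the $z_i$. There are finitely many types, and each defines a semialgebraic set of matrices. The type determines all the dimensions $\dim\langle L\rangle$.

The first lemma is a dimension count in the spirit of [2, 7, 9, 15]. We use standard facts about semialgebraic sets from [5, Chapters 2 and 9].

**Lemma 2.1** *For every graph $G$ and almost every $w$, the optimal $Z$ has the following properties.*

*(a) Strict complementarity holds.*

*(b) Near $Z$, the set $\mathcal Z_p$ is a smooth manifold on which the type is constant. Its tangent space at $Z$ is $\mathcal T$.*

*(c) $\mathcal T$ and the diagonal matrices together span $\mathcal S_G$. Consequently $h\le n$, and every flex vanishes on all edges.*

*(d) For disjoint $A,B\subseteq[n]$, the rank of $Z[A,B]$ is the size of a maximum matching between $A$ and $B$.*

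**Proof.** For the moment, replace $\mathbf 1$ in (1)–(2) by a variable vector $b>0$. Partition the positive semidefinite matrices in $\mathcal S_G$ into finitely many smooth semialgebraic manifolds $\mathcal M$, on each of which $p$, $h$ and the type are constant. Differentiating $Z(\tau)V(\tau)=0$ along a curve in $\mathcal M$ shows that the tangent space of $\mathcal M$ lies in $\mathcal T$. Thus $\dim\mathcal M\le\ell-h$. Define

$$\Gamma_{\mathcal M}=\{(\pi(X),Z):\ Z\in\mathcal M,\ X\succeq0,\ ZX=0\}.$$

The fibre over $Z$ is a convex cone of dimension $h$, with relative interior $\{\pi(VRV^T):R\succ0\}$. Therefore $\dim\Gamma_{\mathcal M}=\dim\mathcal M+h\le\ell$.

The following semialgebraic sets have dimension less than $\ell$:

- the sets $\Gamma_{\mathcal M}$ with $\dim\mathcal M<\ell-h$;
- the set of pairs that lie on the relative boundary of their fibre;
- the frontiers $\overline{\Gamma_{\mathcal M}}\setminus\Gamma_{\mathcal M}$.

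Their images under $(P,Z)\mapsto(\operatorname{diag}P,\operatorname{off}Z)\in\mathbb R^\ell$ are null sets, and we discard the data $(b,w)$ in these images. By Sard's theorem we may also discard all data for which $w$ is a critical value of some map $\operatorname{off}:\mathcal M\to\mathbb R^E$.

Take an optimal pair $(X,Z)$ for the remaining data, with $Z\in\mathcal M$. Then $\pi(X)=\pi(VRV^T)$ for some $R\succ0$. The matrix $VRV^T$ is optimal and has rank $p$, which gives (a). Also $\dim\mathcal M=\ell-h$, so the tangent space of $\mathcal M$ is $\mathcal T$.

Suppose that matrices $Z_m\in\mathcal Z_p\setminus\mathcal M$ converge to $Z$. We may assume that they lie in one piece $\mathcal M'$. The orthogonal projectors $\Pi_m$ onto their kernels converge to the projector onto $\ker Z$. Hence the pairs $(\pi(\Pi_mX\Pi_m),Z_m)\in\Gamma_{\mathcal M'}$ converge to $(\pi(X),Z)$. This puts the latter pair in a frontier, which was excluded. So $\mathcal Z_p$ coincides with $\mathcal M$ near $Z$, and (b) follows.

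Since $w$ is a regular value, $\operatorname{off}(\mathcal T)=\mathbb R^E$. This is the first assertion of (c). Taking orthogonal complements shows that $\operatorname{diag}$ is injective on $\mathcal N$, which gives the other two.

By Fubini's theorem there is a $b>0$ for which (a)–(c) hold for almost every $w$. With $\Delta=\operatorname{Diag}(b)^{1/2}$, the substitution

$$(X,Z,C)\mapsto(\Delta^{-1}X\Delta^{-1},\ \Delta Z\Delta,\ \Delta C\Delta)$$

changes $b$ to $\mathbf 1$ and preserves (a)–(c).

Finally, each entry of $Z[A,B]$ is zero or a weight, and no weight occurs twice. A minor is therefore a nonzero polynomial in $w$ exactly when its rows can be matched to its columns. This proves (d). □

We call $w$ *generic* if (a)–(d) hold. In the rest of this section, $w$ is generic and $Z$ is optimal. The next proof moves one Gram vector while keeping it orthogonal to its nonneighbours, a device taken from [12].

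**Lemma 2.2** *If $j$ belongs to none of the sets in $\mathbf L$ and $z_j\in U(\mathbf L)$, then $D_j\subseteq U(\mathbf L)$.*

**Proof.** Let $u\in D_j$ and replace $z_j$ by $z_j+\tau u$. For small $\tau$ the vectors still span $\mathbb R^{n-p}$, and their Gram matrix lies in $\mathcal Z_p$. By Lemma 2.1(b), it has the type of $Z$. The subspace $U(\mathbf L)$ has not changed, so it contains $z_j+\tau u$, and hence $u$. □

**Lemma 2.3** *Let $x\ne0$ be a null vector of $Z$, with support $L$.*

*(a) $|\partial L|<\min(h,|L|)$.*

*(b) Every $v_s$ with $s\in\partial L$ lies in $\operatorname{span}\{v_i:i\in L\}$.*

*(c) For $j\in L$, the vector $v_j$ and the vectors $v_s$ with $s\in N[j]\setminus L$ are linearly independent.*

**Proof.** (a) Let $H\in\mathcal T$, and take a smooth curve $Z(\tau)$ in $\mathcal Z_p$ with $Z(0)=Z$ and $Z'(0)=H$. The columns of $Z(\tau)$ indexed by $L$ have constant rank. So there is a smooth $x(\tau)\in\mathbb R^L$ with $x(0)=x$ and $Z(\tau)x(\tau)=0$. Differentiation gives $Hx\in Z\mathbb R^L$. Therefore

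$$\dim(\mathcal Tx)\le|L|-1 .$$

On the other hand, $\mathcal S_Gx=\mathbb R^{L\cup\partial L}$. Since $\mathcal T$ has codimension $h$, we get $|\partial L|\le h-1$. By Lemma 2.1(c), $\mathcal S_Gx=\mathcal Tx+\mathbb R^L$, which gives $|\partial L|\le|L|-1$.

(b) Suppose that $\xi$ is orthogonal to all $v_i$ with $i\in L$, and put $x'=V\xi$. Then $xx'^T+x'x^T$ is a flex, so it vanishes on the edges. For an edge $is$ with $i\in L$ and $s\in\partial L$, this says $x_ix'_s=0$. Hence $\xi$ is orthogonal to $v_s$.

(c) We have $z_j\in\langle L\setminus\{j\}\rangle$, so Lemma 2.2 gives $D_j\subseteq\langle L\rangle$. Let $c$ be supported on $N[j]\setminus L$ and satisfy $V^Tc=0$. Then $c$ lies in the range of $Z$, so $c_i=z_i^Tu$ for some $u$ and all $i$. This $u$ lies in $D_j$ and is orthogonal to $\langle L\rangle$. Thus $u=0$ and $c=0$, so the $v_s$ are independent. Writing $x=V\xi$, we see that $\xi$ is orthogonal to all of them but not to $v_j$. □

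**Lemma 2.4** *If $v_{j_1},\dots,v_{j_t}$ are linearly independent, then*

$$n\ \ge\ \sum_{a=1}^t\Big(\dim\big(\Lambda_{j_a}+\operatorname{span}\{v_{j_1},\dots,v_{j_{a-1}}\}\big)-(a-1)\Big).$$

**Proof.** Let $\mathcal W$ be the span in (4). Let $\Pi_a$ be the orthogonal projector with kernel $\operatorname{span}\{v_{j_1},\dots,v_{j_a}\}$, and put $\Pi_0=I$. The map $R\mapsto\Pi_aR\Pi_a$ sends $\Pi_{a-1}\mathcal W\Pi_{a-1}$ onto $\Pi_a\mathcal W\Pi_a$.

With $v=\Pi_{a-1}v_{j_a}\neq0$, its kernel contains $vu^T+uv^T$ for every $u\in\Pi_{a-1}\Lambda_{j_a}$. These matrices form a space whose dimension is the $a$th summand. Hence the sum is at most $\dim\mathcal W=h\le n$. □

## 3 Common neighbours and disjoint paths

Let $w$ be generic and let $Y$ be a flex. By Lemma 2.1(c), the $j$th column of $Y$ is a null vector of $Z$ that vanishes on $N[j]$. Together with the symmetry of $Y$, this gives

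$$Y_{ij}\ne0\quad\Longrightarrow\quad v_i\notin\Lambda_j\ \text{ and }\ v_j\notin\Lambda_i.\tag{6}$$

In particular, $i$ and $j$ are then distinct and nonadjacent.

**Theorem 3.1** *Let $w$ be generic, and suppose that $X_{ij}$ is not constant on the optimal set of (1). Then $i$ and $j$ have at most $\min(\rho_i,\rho_j)-1\le p-2$ common neighbours. They are joined by at most $\bar p-2$ internally disjoint paths.*

**Proof.** Take a flex with $Y_{ij}\ne0$, and let $L$ be the support of its $j$th column. Then $i\in L$, and the common neighbours lie in $N[i]\setminus L$. By Lemma 2.3(c), there are at most $\rho_i-1$ of them. By (6), $\rho_i\le p-1$. The same holds with $i$ and $j$ exchanged.

Next, $j\notin L\cup\partial L$, so every path from $i$ to $j$ has an internal vertex in $\partial L$. Since $Y\neq0$ and $\pi(Y)=0$, we have $h\le\bar p-1$. Lemma 2.3(a) now gives $|\partial L|\le\bar p-2$. □

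The next criterion depends on the graph alone. Theorem 5.1 shows that it is exact for every $k\ge1$.

**Theorem 3.2** *Suppose that any two nonadjacent vertices of $G$ have at least $k$ common neighbours, and that $n<(k+1)(k+4)/2$. Then $G$ is generically nondegenerate.*

**Proof.** Let $w$ be generic, and suppose that a flex has $Y_{ij}\ne0$. Let $L$ be the support of its $j$th column. By strict complementarity, Theorem 3.1 applies to each pair $l,j$ with $l\in L$. Together with (6), it gives

$$\rho_j\ge k+1,\qquad \dim(\Lambda_l+\mathbb Rv_j)\ge k+2\quad(l\in L).$$

By Lemma 2.3(b), the span of the $v_l$ with $l\in L$ contains $\Lambda_i$. So we can choose $j_1=j$ and $j_2,\dots,j_{k+2}\in L$ with linearly independent vectors. Lemma 2.4 yields

$$n\ge(k+1)+\sum_{a=2}^{k+2}(k+3-a)=\frac{(k+1)(k+4)}2,$$

a contradiction. □

## 4 Nondegeneracy of highly connected graphs

Connectivity does not provide common neighbours, and the path bound in Theorem 3.1 is quadratic in $p$. To obtain a linear bound, we decompose $Z$. Each vertex with small $\rho_j$ that we select lets us split off a positive semidefinite summand of almost full rank on a set of vertices. Counting dimensions then shows that these sets have few connections with their complements on average.

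**Theorem 4.1** *Let $G$ be $k$-connected and let $w$ be generic. Let $\rho$ be an integer with $1\le\rho<p$ and $5\rho\le k$. Then the vectors $v_j$ with $\rho_j>\rho$ span $\mathbb R^p$.*

**Proof.** Suppose not. Then some nonzero null vector of $Z$ has a support $L_0$ on which $\rho_j\le\rho$. Put $U_0=\langle L_0\rangle$, so that $\dim U_0\le|L_0|-1$.

*Step 1: the decomposition.* Suppose that $L_0,\dots,L_{a-1}$ have been defined and have a common vertex. Choose such a vertex $j_a$. Project the vectors $z_i$ with $i\notin N[j_a]$ onto $U_{a-1}$. Let $L_a$ be the union of the supports of all linear relations among these projections, and put

$$U_a=U(L_0,\dots,L_a),\qquad F_a=[n]\setminus L_a\supseteq N[j_a].$$

Since $j_a\notin L_a$, the process stops after $t$ steps, with $1\le t\le n$. The sets $F_1,\dots,F_t$ then cover $L_0$.

We claim that

$$D_j\subseteq U_a\qquad\text{for all } j\in L_0\cap\dots\cap L_a.\tag{7}$$

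Induction on $b$ shows that $z_j\in U_b$ for all $b\le a$. At each stage, $j$ occurs in a relation among the vectors that define $U_b$. Deleting $j$ from all of $L_0,\dots,L_a$ therefore changes none of $U_0,\dots,U_a$. Lemma 2.2 now gives (7).

In particular, $D_{j_a}\subseteq U_{a-1}$. The projections considered at step $a$ therefore span the orthogonal complement of $D_{j_a}$ in $U_{a-1}$. Those indexed by $F_a\setminus N[j_a]$ occur in no relation, so deleting each of them lowers the dimension by one. By (5),

$$\dim U_{a-1}-\dim U_a=|F_a|-\rho_{j_a}\ge|F_a|-\rho .$$

Put $d=\dim U_t$ and $\omega=\sum_{a=1}^t|F_a|-|L_0|\ge0$. Summing over $a$ gives

$$d+\omega\le t\rho-1.\tag{8}$$

*Step 2: the overlaps.* Let $P_a$ consist of the vertices of $F_a\cap L_0$ that lie in no other $F_b$. Then

$$\sum_{a=1}^t|F_a\setminus P_a|\le2\omega.\tag{9}$$

Indeed, consider a vertex that lies in $m$ of the sets $F_a$. If it is outside $L_0$, it contributes $m$ both to the left side and to $\omega$. If it is in $L_0$, it contributes $m-1$ to $\omega$. Its contribution to the left side is then $0$ when $m=1$, and $m\le2(m-1)$ otherwise.

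*Step 3: the remaining edges.* For $0\le b\le t$, let $O_b$ be the orthogonal complement of $U_b$ in $U_{b-1}$. We have an orthogonal decomposition

$$\mathbb R^{n-p}=O_0\oplus\dots\oplus O_t\oplus U_t,$$

and $z_i\perp O_b$ whenever $i\in L_b$. Let $z_i'$ be the projection of $z_i$ onto $U_t$. A vertex of $P_a$ lies in every $L_b$ with $b\ne a$. Hence

$$Z_{il}=z_i'^Tz_l'\qquad(i\in P_a,\ l\in L_a).\tag{10}$$

This applies in particular when $l\in P_b$ with $b\ne a$.

Take a maximum matching among the edges that join different sets $P_a$, and let $\nu$ be its size. Colour each set $P_a$ red or blue, independently and uniformly at random. For some colouring, at least $\nu/2$ matching edges join the two colours. The submatrix of $Z$ with red rows and blue columns has rank at least $\nu/2$ by Lemma 2.1(d), and at most $d$ by (10). So the set $T$ of endpoints of the matching satisfies

$$|T|=2\nu\le4d.\tag{11}$$

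No edge joins two different sets $P_a\setminus T$. By (10), the spaces $\operatorname{span}\{z_i':i\in P_a\setminus T\}$ are mutually orthogonal subspaces of $U_t$. Using (10) once more,

$$\sum_{a=1}^t\operatorname{rank}Z[P_a\setminus T,L_a]\le d.\tag{12}$$

*Step 4: connectivity.* Fix $a\ge1$. We have $|F_a|>k$, because $F_a\supseteq N[j_a]$. We show that also $|L_a|>k$.

Since $\rho_{j_a}<p$, some nonzero null vector of $Z$ vanishes on $N[j_a]$. Its support $L$ lies in $L_a$, because linear relations survive projection. The set $\partial L$ separates $L$ from $j_a$, so $|\partial L|\ge k$. Lemma 2.3(a) gives $|L|>k$.

Now fewer than $k$ vertices cannot cover the edges between $F_a$ and $L_a$, since deleting them would disconnect $G$. By König's theorem, there is a matching of size $k$ between these sets. Classify its edges by their endpoint in $F_a$ and apply Lemma 2.1(d). This gives

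$$k\le|F_a\setminus P_a|+|P_a\cap T|+\operatorname{rank}Z[P_a\setminus T,L_a].$$

Summing over $a$ and using (9), (11), (12) and (8), we obtain

$$tk\le2\omega+5d<5t\rho .$$

This contradicts $5\rho\le k$. □

**Theorem 4.2** *Let $G$ be $k$-connected and let $w$ be generic. If (1)–(2) is dual degenerate, then*

$$k<5(p-1)\qquad\text{and}\qquad k<5\sqrt{2n}.$$

*In particular, every graph on $n$ vertices with connectivity at least $5\sqrt{2n}$ is generically nondegenerate. For almost all weights on such a graph, (1) has a unique solution, and its rank satisfies $\bar p\le n$.*

**Proof.** Let $Y=VRV^T$ be a nonzero flex. A nonzero symmetric matrix with zero diagonal has rank at least two, so $p\ge2$. By Lemma 2.1(c), $Rv_j\perp\Lambda_j$ for all $j$. Hence $Rv_j=0$ whenever $\rho_j=p$. If $k\ge5(p-1)$, Theorem 4.1 with $\rho=p-1$ shows that these $v_j$ span $\mathbb R^p$, which forces $R=0$. Thus $k<5(p-1)$.

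For the second inequality we may assume $k\ge5$. Put $\rho=\lfloor k/5\rfloor<p$. Theorem 4.1 supplies $\rho+1$ linearly independent vectors $v_j$ with $\rho_j\ge\rho+1$. By Lemma 2.4,

$$n\ge(\rho+1)+\rho+\dots+1>\frac{(\rho+1)^2}{2}>\frac{k^2}{50}.$$

The remaining assertions follow from Lemma 2.1(a) and the injectivity of $R\mapsto\operatorname{diag}(VRV^T)$ in the nondegenerate case. □

**Remark.** Consider a binomial random graph with edge probability $8/\sqrt n$. With probability tending to one, its connectivity equals its minimum degree [6], which is $(8-o(1))\sqrt n>5\sqrt{2n}$. Thus, at this or any larger edge probability, and with independent weights that have a density, (1) has a unique nondegenerate solution with probability tending to one.

### 4.1 Condition number of the reduced augmented matrix

The matrix of [17, Theorem 2.2] has the form

$$\mathcal K=\begin{bmatrix}\mathcal H&\mathcal B_{11}S_{11}^{-1/2}\\ S_{11}^{-1/2}\mathcal B_{11}^T&-\Psi\end{bmatrix}.$$

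We evaluate it on the central path $X(\mu)Z(\mu)=\mu I$, with partition index $p$ and shift vector $\beta=\mathbf 1$. For (1), $\mathcal B_{11}$ represents the map $R\mapsto\operatorname{diag}(Q_1RQ_1^T)$. Here $Q_1$ holds orthonormal eigenvectors for the $p$ smallest eigenvalues of $\sqrt\mu\,X(\mu)^{-1}$. As these eigenvalues tend to zero, $S_{11}\to I$ and $\Psi\to0$.

**Corollary 4.3** *If $G$ has connectivity at least $5\sqrt{2n}$, or satisfies the hypothesis of Theorem 3.2, then for almost every $w$ the condition number of $\mathcal K$ stays bounded as $\mu\to0$. On every strictly complementary, dual degenerate instance it tends to infinity.*

**Proof.** The first statement follows from Theorems 3.2 and 4.2 and [17, Theorem 2.4].

Under strict complementarity, the central path converges to a strictly complementary pair [14]. Hence $S_{11}\to I$, $\Psi\to0$, and $Q_1Q_1^T$ tends to the projector onto $\ker Z$. Let $Y\ne0$ be a flex and put $R_\mu=Q_1^TYQ_1$. Then $\|R_\mu\|_F\to\|Y\|_F$, while $\mathcal K$ maps $(0,R_\mu)$ to a vector that tends to zero. Finally, $\|\mathcal K\|$ stays bounded away from zero, because $\|\mathcal B_{11}\|\ge n^{-1/2}$. □

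## 5 Graphs that are degenerate on open sets of weights

We use one observation in both examples. Suppose that a finite family of vectors satisfies a linear relation $c$ with all coefficients positive, and let $\Pi$ be the orthogonal projector onto the space of all its relations. For small $\varepsilon>0$, the matrix

$$cc^T+\varepsilon\Pi\tag{13}$$

is positive semidefinite and entrywise positive, and its range is the space of relations.

**Theorem 5.1** *Let $k\ge1$ and $n\ge(k+1)(k+4)/2$. There is a $k$-connected graph on $n$ vertices, in which nonadjacent vertices have exactly $k$ common neighbours, with the following property. For a nonempty open set of positive weights, (1)–(2) is strictly complementary with $p=k+2$, and the optimal set of (1) is a segment of positive length.*

**Proof.** Let $e_1,\dots,e_k,f,g$ be an orthonormal basis of $\mathbb R^{k+2}$. Partition the vertices into sets $S,A,B$, and assign to them the normalizations $v_i$ of the following vectors:

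$$S:\ e_s;\qquad A:\ f,\ \ f+e_s,\ \ f+e_s+e_{s'}\ (s<s');\qquad B:\ g,\ \ g+e_s .$$

This uses $(k+1)(k+4)/2$ vertices. Put any others in $A$, with vector $f$. Let $G$ be the union of the cliques on $A\cup S$ and $B\cup S$. It has the stated connectivity and common neighbours.

Substituting the vectors in the order listed shows that

$$v_i^TRv_i=0\ \text{ for all } i\quad\Longleftrightarrow\quad R\in\mathbb R\,(fg^T+gf^T).\tag{14}$$

The vectors of $A$ span $\mathbb R^k\oplus\mathbb Rf$, so some relation on $A\cup S$ is positive on $S$. Every vertex of $A$ occurs in some relation on $A\cup S$, so a small perturbation makes all coefficients nonzero. Changing signs of vectors in $A$ makes them all positive. We do the same for $B$. These sign changes do not affect (14).

Now consider nearby configurations of unit vectors with the following form. The vectors of $S$ are a triangular basis of $\mathbb R^k$, those of $A$ lie in $\mathbb R^k\oplus\mathbb Rf$, and those of $B$ lie in $\mathbb R^k\oplus\mathbb Rg$. Such configurations form a manifold of dimension $\binom k2+k(|A|+|B|)$. They still satisfy (14), since the rank of that linear system cannot decrease locally. Each is determined by the products $v_i^Tv_s$ with $s\in S$, because the last nonzero coordinate of each vector keeps its sign.

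For each configuration, choose a positive semidefinite matrix $Z_A$ on $A\cup S$ whose range is the space of relations on that set. This space has dimension $|A|-1$, so there are $\binom{|A|}2$ parameters. Choose $Z_B$ likewise. The triples $(V,Z_A,Z_B)$ form a manifold of dimension

$$\binom k2+k(|A|+|B|)+\binom{|A|}2+\binom{|B|}2=|E|.$$

Pad with zeros, and put $Z=Z_A+Z_B$ and $w=\operatorname{off}(Z)$. A null vector of $Z$ is a linear function of $v_i$ on each clique, and the two functions agree on the basis indexed by $S$. Hence $\ker Z$ is the range of $V$, and $(VV^T,Z)$ is a strictly complementary optimal pair for $w$. By (14), the optimal set is

$$\{V(I+\tau(fg^T+gf^T))V^T:\ |\tau|\le1\}.$$

The map $(V,Z_A,Z_B)\mapsto w$ is injective. First, $w$ determines $Z$. All matrices in the optimal set agree on the edges, so $w$ also determines $V$. Two decompositions of $Z$ differ by a matrix $H$ supported on $S\times S$ with $HV=0$, and $H=0$ because the vectors of $S$ are independent.

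By invariance of domain, the image of this continuous map is open in $\mathbb R^E$. By (13), it meets the open positive orthant. □

For $n\ge7$ we may take $k=\lfloor\sqrt{2n}-5/2\rfloor$. Thus no fixed level of connectivity guarantees that $\mathcal K$ stays well conditioned, even for almost all positive weights.

The second example is modelled on body-and-bar frameworks [16], with triangles acting as the bars.

**Theorem 5.2** *Let $q\ge2$ and $s=q^2-1$. There is a graph on $3s$ vertices with the following property. For a nonempty open set of positive weights, (1)–(2) is strictly complementary with $p=2q$, and some entry $X_{ij}$ varies over the optimal set although $i$ and $j$ are joined by $s$ internally disjoint paths.*

**Proof.** Take cliques on $\{\alpha_1,\dots,\alpha_s\}$ and $\{\beta_1,\dots,\beta_s\}$, and triangles $\{\alpha_l,\beta_l,\gamma_l\}$ for $1\le l\le s$. These $s+2$ cliques are edge-disjoint.

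Choose generic unit vectors $a_l,b_l\in\mathbb R^q$. The $s$ matrices $a_lb_l^T$ are linearly independent. Since $s\ge\bar q$, each of the families $\{a_la_l^T\}$ and $\{b_lb_l^T\}$ spans $\mathcal S^q$. After sign changes, each of the families $\{a_l\}$ and $\{b_l\}$ has a positive relation. Assign these families to the two large cliques, and assign $(1,0)$, $(0,1)$, $-(1,1)/\sqrt2$ to each triangle.

Take the weights on each clique from (13). The SDP of each clique by itself is then strictly complementary and nondegenerate, and its solution is the assigned Gram matrix.

At such a solution, the Jacobian of the linear constraints together with $XZ+ZX=0$ is nonsingular [3, Theorem 3.1]. For nearby weights, these equations therefore have a nearby solution. It satisfies $X+Z\succ0$ and $(X+Z)^2=(X-Z)^2$, so $X$ and $Z$ are the positive and negative parts of $X-Z$. It is thus optimal, with unchanged ranks.

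Let $a_l',b_l'$ be the perturbed vectors of the large cliques. Let $\theta_l$, which is close to $0$, be the $(\alpha_l,\beta_l)$ entry of the solution for the $l$th triangle. The equations

$$a_l'^THb_l'=\theta_l\qquad(1\le l\le s)$$

define a line of $q\times q$ matrices $H$, which contains an interval with $\|H\|<1$. For such $H$, give $\mathbb R^{2q}$ the inner product with matrix $\left[\begin{smallmatrix}I&H\\H^T&I\end{smallmatrix}\right]$. Represent $\alpha_l$ by $(a_l',0)$ and $\beta_l$ by $(0,b_l')$. Represent $\gamma_l$ by the linear combination of these two prescribed by its triangle.

The resulting Gram matrix is optimal on every clique, and hence optimal for (1). It has rank $2q$. The optimal $Z$ is the sum of the dual solutions of the cliques. Its nullity is $2q$, since the values of a null vector on the large cliques determine those at the $\gamma_l$.

Both families $a_l'$ and $b_l'$ span $\mathbb R^q$. So some entry $a_l'^THb_m'$, necessarily with $l\ne m$, varies along the line. The vertices $\alpha_l$ and $\beta_m$ are joined by $s$ internally disjoint paths, one through each edge between the large cliques. □

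## 6 Conclusion and future research

For the maximum cut SDP with generic edge weights, the connectivity that guarantees nondegeneracy lies between $\sqrt{2n}-O(1)$ and $5\sqrt{2n}$. The number of common neighbours that guarantees it is determined exactly. Under either sufficient condition, the hypotheses of Toh's conditioning theorem hold for almost all weights and can be checked from the graph alone. The following questions remain open.

(a) We have not closed the factor of five. Does Theorem 3.2 remain true when its hypothesis on common neighbours is weakened to $k$-connectivity?

(b) Theorem 3.1 applies to every graph, but our graph-only criteria need degrees of order at least $\sqrt n$. Are random regular graphs of fixed degree generically nondegenerate?

(c) Unit weights, as in the `mcp` instances, may lie in the exceptional null set. Is the unweighted maximum cut SDP of a dense random graph dual nondegenerate with high probability?
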